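# Nonparametric Learning from Open-Set Label Shift Data with Any Number of Novel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under open-set label shift, test data may contain classes that never occur in training. Density ratio models identify the class proportions when classes overlap, but existing theory treats the unseen population as a single tilt of a known class. We remove this restriction. Suppose the covariates split into two possibly dependent views, each satisfying a linear non-degeneracy condition. We show that each known-class proportion is then the value of a zero-sum game determined by the observable distributions. No parametric form is needed, and the number of novel classes may be zero, finite or infinite. We estimate this value with a finite-sample error bound that requires no smoothness of the baseline density. For kernel classes, the method uses only convex programs, converges at the root-$N$ rate, and yields asymptotically exact confidence intervals. For $s$-Hölder tilts on $d$-dimensional views, we prove that the minimax exponent is $\min(1/2,s/d)$. The lower bound already holds for one novel class and arbitrarily weak dependence between the views.

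## 1 Introduction

### 1.1 Open-Set Label Shift with Several Novel Classes

For each known class $k=0,\dots,K-1$, the training data contain $n_k$ independent covariate vectors with law $F_k$. The test data are $m$ independent unlabeled draws from

$$
P_{\rm te}=\sum_{k=0}^{K-1}\pi_kF_k+\pi_KF_K, \tag{1}
$$

where $F_K$ is the law of a novel population. This is the open-set label shift (OSLS) problem of Garg et al. (2022), and the case $K=1$ is positive-unlabeled (PU) learning. The aims are to estimate the $\pi_k$, to attach confidence intervals to them, and to label the test data.

The novel population consists of whatever the training data missed, so it is seldom one homogeneous class. A diagnostic system may meet several unfamiliar diseases, and an acoustic survey may record dozens of uncatalogued species. The number of such classes is unknown and may be zero.

### 1.2 Challenges and Related Work

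Any part of $\pi_kF_k$ in (1) can be absorbed into the last term, so identification needs a restriction. Three kinds are in use.

The first is irreducibility, or a stronger separability condition (Blanchard et al., 2010; Sanderson and Scott, 2014; Garg et al., 2022). It permits a heterogeneous novel population. However, each known class must be nearly pure somewhere in the covariate space.

The second is the density ratio model (DRM). Liu et al. (2025) assume

$$
dF_j/dF_0=\exp\{\alpha_j+\beta_j^\top\phi(x)\},\qquad j=1,\dots,K, \tag{2}
$$

with a given basis $\phi$ and an unrestricted baseline $F_0$. They obtain root-$N$ estimators and empirical likelihood intervals when $\pi_K>0$, and they raise misspecification of (2) as an open issue. For PU data, Sang et al. (2025) replace the exponent by a nonparametric additive function. Li et al. (2027) allow a block additive function with an unknown partition, and theirs is the closest work to ours. All three papers use EM iterations on a nonconcave likelihood, and all assume exactly one novel tilt. This assumption is substantive, because a mixture of two tilts is in general not a tilt of the same form.

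The third is independence of groups of covariates within classes (Hall and Zhou, 2003; Allman et al., 2009). Hirose et al. (2026) use class-specific independence conditions to obtain asymptotically normal estimators for two-class mixtures.

To our knowledge, no existing method gives inference for overlapping classes with dependent covariates and an unspecified number of novel classes. Nor is it known how much smoothness root-$N$ estimation requires in the nonparametric DRM, even with one novel class.

### 1.3 Our Contributions and Overview

We replace anchor sets, on which the other classes vanish, by *signed anchors*, against which the other classes integrate to zero. Our results are as follows.

1. Each known-class proportion is the value of an observable game (Theorem 1). This covers nonparametric multiplicative tilts with any number of novel classes. For PU data with finitely many such classes, our condition is also necessary.

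2. We estimate this value with error bounded by a Rademacher complexity (Theorem 2). The novel classes are never counted or estimated, and their proportions may be arbitrarily small.

3. For kernel classes, we obtain asymptotically exact Wald intervals by convex optimization (Theorem 3). They remain valid when $\pi_K=0$ and when there are infinitely many novel classes.

4. For $s$-Hölder tilts on $d$-dimensional views, the minimax risk is $N^{-\min(1/2,s/d)+o(1)}$ (Theorem 4). Thus root-$N$ estimation is possible for $s>d/2$ and impossible for $s<d/2$. The exponent is the same for one novel class as for infinitely many.

Section 2 treats identification, and Section 3 treats estimation, inference and optimality. Section 4 turns to classification, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Identifiability under Signed Anchors

Write $x=(u,v)$ for a given split of the covariates into two views. As in Sanderson and Scott (2014), we handle one known class at a time. Fix $k<K$ and put

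$$
r=\frac{dP_{\rm te}}{dF_k},\qquad \rho=r-\pi_k,\qquad \bar P=\frac{F_k+P_{\rm te}}2 .
$$

Thus $\rho$ is the contribution of all other classes, known or novel. Let $\mu$ and $\nu$ be the marginal laws of $U$ and $V$ under $\bar P$, and let $Q=\mu\otimes\nu$. We write $Qf=\int f\,dQ$, and likewise for other measures.

**Assumption 1.** The ratio $r$ exists and is bounded, and $Q\le\Lambda\bar P$ for a constant $\Lambda$.

The marginals are arbitrary, and the dependence between the views need not be smooth. It suffices that our assumptions hold on a fixed rectangle $\mathcal U\times\mathcal V$. In that case we condition $\bar P$ on the rectangle, restrict $r$ to it, and discard observations outside it. The proofs of Theorem 1(i)–(ii) and Theorems 2–3 are unchanged.

**Assumption 2 (signed anchors).** There are $g^o\in L^2(\mu)$ and $h^o\in L^2(\nu)$ with $\mu g^o=\nu h^o=1$ such that, almost everywhere,

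$$
\int g^o(u)\rho(u,\cdot)\,d\mu(u)=0,\qquad \int \rho(\cdot,v)h^o(v)\,d\nu(v)=0 .
$$

The anchors are unknown and need not be unique. If the other classes vanish whenever $u\in A$, then $1_A/\mu(A)$ is an anchor. Allowing negative values is what permits complete overlap.

Our main example is the *multiplicative DRM*

$$
\frac{dF_j}{dF_k}=a_j(u)b_j(v),\qquad \rho=\int a_jb_j\,d\Pi(j). \tag{3}
$$

Here $j$ runs over an arbitrary index set of individual classes other than $k$, and $\Pi$ gives their proportions. The functions $a_j,b_j$ are unknown and uniformly bounded. Model (3) says that all classes share the same odds-ratio association between the views. It includes additive and block additive tilts, and the case of views that are independent within every class.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumption 2,*

$$
\pi_k=\inf_g\sup_h\iint g(u)\,r(u,v)\,h(v)\,d\mu(u)\,d\nu(v), \tag{4}
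$$

*where $g$ and $h$ range over any sets of square-integrable unit-mean functions that contain the anchors. In particular, $\pi_k$ is identifiable.*

*(ii) Under (3), Assumption 2 holds if the constant $1$ lies neither in the closed span of $\{a_j\}$ in $L^2(\mu)$ nor in that of $\{b_j\}$ in $L^2(\nu)$.*

*(iii) Let $K=1$. Suppose (3) holds with $J<\infty$ novel classes of positive proportion, whose tilts $a_j,b_j$ are bounded away from zero. If the condition in (ii) fails, then for every small $\epsilon>0$ the same $(F_0,P_{\rm te})$ arises from (3) with $J$ novel classes and known-class proportion $\pi_0+\epsilon$.*

Formula (4) is a two-player version of the identity $\pi_k=\operatorname{ess\,inf}r$, which holds under irreducibility. Its proof resembles identification by two bridge functions in causal inference (Kallus et al., 2021). With finitely many classes, the anchors in (ii) are linear combinations of $1$ and the tilts, so they inherit the smoothness of the tilts.

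**Example (the linear DRM).** Model (2) needs no natural split. Draw an independent standard normal vector $Z$ for each observation, and set $U=\phi(X)/2+Z$ and $V=\phi(X)/2-Z$. The laws of $(U,V)$ satisfy (3), with both tilts proportional to $\exp\{(\beta_j-\beta_k)^\top\cdot\}$.

Suppose $\phi(X)$ has a density bounded away from zero and infinity on some ball. Assumption 1 then holds on a product of two smaller balls. Distinct exponentials are linearly independent there. Hence Theorem 1 applies to any finite number of novel classes, provided $\beta_j\ne\beta_k$ for $j\ne k$.

A continuum of classes is allowed if the differences $\beta_j-\beta_k$ are bounded and lie in the zero set of a polynomial $p$ with $p(0)=1$. Take $g^o\,d\mu=p(-\partial)\varphi\,du$ for a smooth probability density $\varphi$ supported inside the ball, and integrate by parts. The same construction gives $h^o$.

Some richness condition on $\phi(X)$ is unavoidable. If $X$ is binary and $\phi(x)=x$, every positive density is a tilt of $F_0$, and $\pi_K$ is not identifiable. The positive-definiteness condition used for Lemma 1 of Liu et al. (2025) does not exclude this case.

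## 3 Empirical Game Method

### 3.1 Empirical Payoff

Divide the test sample into $K$ equal parts, one per known class, and let $N=\min(n_0,\dots,n_{K-1},\lfloor m/K\rfloor)$. For class $k$, toss fair coins $D_1,\dots,D_N$. Let $X_i=(U_i,V_i)$ be the next unused training observation of class $k$ if $D_i=0$, and the next unused observation of the $k$th test part otherwise. The pairs $(X_i,D_i)$ are then i.i.d., with

$$
X_i\sim\bar P,\qquad \Pr(D_i=1\mid X_i=x)=\frac{r(x)}{1+r(x)} .
$$

Let $\mathbb P_N$ be their empirical measure, let $\hat\mu,\hat\nu$ be the empirical marginals of the views, and put $\hat Q=\hat\mu\otimes\hat\nu$.

Choose function classes $\mathcal G$, $\mathcal H$ and $\mathcal R$ for $g^o$, $h^o$ and $r$, all uniformly bounded by $B$. Write $g^\mu=1+g-\mu g$, and define $h^\nu$, $g^{\hat\mu}$ and $h^{\hat\nu}$ in the same way. The population payoff is $T(g,h)=Q(g^\mu h^\nu r)$.

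Plugging an estimate of $r$ into $T$ gives only a nonparametric rate. The usual bias correction involves $dQ/d\bar P$, which has no regularity under Assumption 1. We use balancing weights in its place. Let $\mathcal F$ consist of the products $(c+g)(c'+h)f$ with $g\in\mathcal G$, $h\in\mathcal H$, $f\in\mathcal R$ and $|c|,|c'|\le1+B$. Define

$$
\hat r\in\arg\min_{f\in\mathcal R}\mathbb P_N\ell_f,\qquad \ell_f=(1-D)f(X)^2-2Df(X), \tag{5}
$$

$$
\hat w\in\arg\min_{w\in[0,\Lambda]^N}\ \sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nw_if(X_i)-\hat Qf\Big| . \tag{6}
$$

With $\psi=g^{\hat\mu}h^{\hat\nu}$, the empirical payoff is

$$
\hat T(g,h)=\hat Q(\psi\hat r)+\frac1N\sum_{i=1}^N\hat w_i\psi(X_i)\{1+\hat r(X_i)\}\{D_i-(1-D_i)\hat r(X_i)\}. \tag{7}
$$

Our estimators are

$$
\hat\pi_k=\inf_{g\in\mathcal G}\sup_{h\in\mathcal H}\hat T(g,h),\qquad \hat\pi_K=1-\sum_{k<K}\hat\pi_k. \tag{8}
$$

The loss in (5) is due to Kanamori et al. (2009). The weights are a form of the independence weights of Huling et al. (2024), and the correction in (7) follows the augmented balancing principle of Hirshberg and Wager (2021). We assume the usual measurability conditions on the classes. A minimizer up to error $1/N$ suffices in (5).

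### 3.2 Convex Algorithm

By the *kernel setting* we mean the following choice. Let $\mathbb H_1,\mathbb H_2$ be separable reproducing kernel Hilbert spaces on the two views. They contain the constants and have bounded measurable kernels $\kappa_1,\kappa_2$. Let $\mathcal G,\mathcal H,\mathcal R$ be the closed balls of radius $R$ in $\mathbb H_1$, $\mathbb H_2$ and $\mathbb H=\mathbb H_1\otimes\mathbb H_2$.

Then $\mathcal F$ lies in a ball of the space with kernel $(\kappa_1\kappa_2)^2$ (Aronszajn, 1950). We may use that ball in (6). This preserves the imbalance bound (11) in the Appendix, up to constants, and hence the theorems below.

**Algorithm 1.** For each known class:

1. Solve the convex quadratically constrained program (5).
2. Solve (6), a quadratic program with box constraints.
3. Solve (8). The inner supremum is an affine function of $g$ plus the norm of an affine function, so this is a second-order cone program.

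By the representer theorem, each program has $O(N)$ variables. The kernel $\exp(u^\top u')$ covers the Example with any finite number of novel classes, for $R$ large enough.

### 3.3 Finite-Sample and Asymptotic Properties

With independent random signs $\epsilon_i$, define

$$
\mathfrak R_N(\mathcal C)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal C}\Big|\frac1N\sum_i\epsilon_if(x_i)\Big|,
$$

and put $\mathfrak R_N=N^{-1/2}+\mathfrak R_N(\mathcal G)+\mathfrak R_N(\mathcal H)+\mathfrak R_N(\mathcal R)$.

**Theorem 2.** *Suppose Assumption 1 holds, $r\in\mathcal R$ and $N\ge2$. Let $\Delta=\inf_{g\in\mathcal G}\sup_{h\in\mathcal H}Q(g^\mu h^\nu\rho)$. There is a constant $C$ depending only on $B$ such that, for every $t\ge1$, with probability at least $1-e^{-t}$,*

$$
|\hat\pi_k-\pi_k-\Delta|\le\sup_{g,h}|\hat T(g,h)-T(g,h)|\le C\Lambda\big(\mathfrak R_N+\sqrt{t/N}\big). \tag{9}
$$

*If Assumption 2 holds with $g^o\in\mathcal G$ and $h^o\in\mathcal H$, then $\Delta=0$.*

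In the kernel setting, $\mathfrak R_N=O(N^{-1/2})$. The novel classes enter only through the requirement that $r$ and the anchors belong to the chosen classes. The theorem also controls misspecification. If the two integrals in Assumption 2 merely have $L^1$ norm at most $\delta$, then $|\Delta|\le(1+2B)\delta$.

Inequality (9) gives uniformly valid but conservative intervals. Exact intervals need more care, since the anchors are not unique and the equations defining them may be ill-posed. Such problems are usually handled by source conditions (Bennett et al., 2023). We avoid these by regularizing only one player.

Work in the kernel setting, and split the sample into halves of size $N'=\lfloor N/2\rfloor$. From the first half, compute $\hat T$ and

$$
\hat E_1(g)=\sup_{h\in\mathcal H}|\hat T(g,h)-\hat T(g,0)|,\qquad \hat E_2(h)=\sup_{g\in\mathcal G}|\hat T(g,h)-\hat T(0,h)|.
$$

Still on the first half, let

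$$
\hat g\in\arg\min_{\mathcal G}\hat E_1,\quad 
\hat h=\arg\min_{\mathcal H}\{\hat E_2(h)+N^{-1/4}\|h\|^2\},\quad 
\tilde r=\arg\min_{\mathbb H}\{\mathbb P_{N'}\ell_f+N^{-1/2}\|f\|^2\}.
$$

These problems are convex. On the second half, recompute $\hat\mu,\hat\nu,\hat w$, and let $\tilde\pi_k$ be (7) evaluated with $(\hat g,\hat h,\tilde r)$ in place of $(g,h,\hat r)$. With $\psi=\hat g^{\hat\mu}\hat h^{\hat\nu}$, put

$$
\hat\sigma_k^2=\frac1{N'^2}\sum_i\hat w_i^2\,\psi(X_i)^2\,|\tilde r(X_i)|\,\{1+\tilde r(X_i)\}^2 .
$$

**Theorem 3.** *In the kernel setting, suppose Assumptions 1–2 hold with $r\in\mathcal R$, $g^o\in\mathcal G$ and $h^o\in\mathcal H$. Suppose $r$ is bounded away from zero, which is automatic if $\pi_k>0$. Then $\hat\sigma_k=O_p(N^{-1/2})$ and*

$$
(\tilde\pi_k-\pi_k)/\hat\sigma_k\ \xrightarrow{d}\ N(0,1).
$$

*If these conditions hold for every $k<K$, the same conclusions hold for $\tilde\pi_K=1-\sum_{k<K}\tilde\pi_k$ with $\hat\sigma_K^2=\sum_{k<K}\hat\sigma_k^2$.*

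Thus $\tilde\pi_k\pm z_{1-\alpha/2}\hat\sigma_k$ has asymptotic coverage $1-\alpha$. Since $\pi_K=0$ is permitted, $\tilde\pi_K/\hat\sigma_K$ also tests for the presence of novel classes, with a standard normal null limit.

### 3.4 Minimax Rate

Let both views take values in $[0,1]^d$. Take $\mathcal G=\mathcal H=\mathcal C^s(R)$, the Hölder ball of order $s>0$ and radius $R$. Let $\mathcal R$ be the closed convex hull of the products $a(u)b(v)$ with $a,b\in\mathcal C^s(R)$. For $R\ge1$, this class contains $r$ under (3) whenever the tilts lie in $\mathcal C^s(R)$, however many classes there are.

Let $K=1$ and $n_0=m=N$. Let $\mathcal P$ be the set of models satisfying Assumptions 1–2 with $r$ and the anchors in these classes. Let $\mathcal P_1\subset\mathcal P$ be the subset with one novel tilt:

$$
r=\pi_0+a(u)b(v),\qquad \pi_0\in[1/4,3/4],\qquad a,b\in\mathcal C^s(R),\qquad a,b\ge1/R .
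$$

**Theorem 4.** *Let $\Lambda>1$, $\eta>0$ and $R\ge R_0(s,d)$. There are constants $c,C>0$ such that, for all large $N$,*

$$
c\max\{N^{-1/2},N^{-s/d-\eta}\}\le\inf_{\hat\pi}\sup_{\mathcal P_1}\mathbb E|\hat\pi-\pi_0|\le\inf_{\hat\pi}\sup_{\mathcal P}\mathbb E|\hat\pi-\pi_0|\le CN^{-\min(1/2,s/d)},
$$

*with an additional factor $\log N$ on the right if $s=d/2$. The estimator (8) attains the upper bound.*

For $s>d/2$, the Hölder ball lies in a Sobolev ball of order $s'\in(d/2,s)$. That Sobolev space has a bounded kernel, so Theorem 3 applies throughout this range.

The lower bound rests on a sparsity phenomenon. Suppose each view takes somewhat more than $N$ values. The observations, read as edges between values, then form a forest of small trees. We construct two families of models with different proportions that no small tree can distinguish.

## 4 Classification with a Plug-in Rule

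Suppose $r_k=dP_{\rm te}/dF_k$ exists on the whole covariate space. The posterior probability of known class $k$ is $\mathcal C_k=\pi_k/r_k$, and that of the novel population is $\mathcal C_K=1-\sum_{k<K}\mathcal C_k$.

Truncate $\hat\pi_k$ to $[0,1]$, and let $\hat r_k$ be any estimator of $r_k$. Put $\hat{\mathcal C}_k=\hat\pi_k/\hat r_k$ where $\hat r_k>\hat\pi_k$, and $\hat{\mathcal C}_k=1$ elsewhere. Let $\hat{\mathcal C}_K=1-\sum_{k<K}\hat{\mathcal C}_k$. Given costs $q(k,j)\in[0,\bar q]$ for assigning class $k$ to class $j$, classify $x$ by minimizing $\sum_kq(k,j)\hat{\mathcal C}_k(x)$ over $j$.

**Proposition 1.** *The expected cost of this rule exceeds that of the Bayes rule by at most*

$$
4\bar q\sum_{k<K}\big\{|\hat\pi_k-\pi_k|+\|\hat r_k-r_k\|_{L^1(F_k)}\big\}.
$$

Estimating $r_k$ is a supervised problem, since the origin of each observation is recorded. Beyond that problem, the missing labels cost only the error in $\hat\pi_k$.

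## 5 Discussion

Inference on known-class proportions does not require a count of the novel classes or a parametric model for them. One linear cancellation in each view suffices. It can be found by convex optimization, and the resulting estimator has the optimal exponent over Hölder classes.

Several questions remain. We take the split into views, and upper bounds $R$ and $\Lambda$, as given, whereas Li et al. (2027) learn the split when there is one novel class. We do not claim semiparametric efficiency, and we have not studied the method numerically. The bounds in Theorem 4 match only up to a factor $N^{o(1)}$ when $s\le d/2$. Finally, our least favorable laws have discrete marginals, and faster rates may be possible when the baseline has a smooth density.

## Appendix: Proofs

### A.1 Proofs of Theorem 1 and Proposition 1

**Theorem 1(i).** For unit-mean $g$ and $h$, we have $Q(ghr)=\pi_k+Q(gh\rho)$. By Fubini's theorem, the last term vanishes if $g=g^o$ or $h=h^o$. Taking $h=h^o$ shows that the supremum in (4) is at least $\pi_k$ for every $g$. At $g=g^o$ it equals $\pi_k$. When all unit-mean functions are allowed, the right side of (4) depends only on $(F_k,P_{\rm te})$.

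**(ii).** Let $e$ be the residual of $1$ after orthogonal projection on the closed span of the $a_j$. Then $\mu e=\mu e^2>0$, and $\mu(ea_j)=0$ for all $j$. By Fubini's theorem, $g^o=e/\mu e$ is an anchor. The same argument gives $h^o$.

**(iii).** By symmetry, suppose $1=\sum_jc_ja_j$. Then

$$
r=\pi_0+\epsilon+\sum_ja_j\,\{\Pi(j)b_j-\epsilon c_j\}.
$$

For small $\epsilon$, every summand is a positive product. Normalizing each under $F_0$ gives the required classes. ∎

**Proposition 1.** Where $\hat r_k>\hat\pi_k$, we have $\hat{\mathcal C}_kr_k-\pi_k=\hat{\mathcal C}_k(r_k-\hat r_k)+\hat\pi_k-\pi_k$. Elsewhere, $0\le r_k-\pi_k\le r_k-\hat r_k+\hat\pi_k-\pi_k$. Integrating under $F_k$ gives

$$
P_{\rm te}|\hat{\mathcal C}_k-\mathcal C_k|\le|\hat\pi_k-\pi_k|+\|\hat r_k-r_k\|_{L^1(F_k)}.
$$

The error for class $K$ is at most the sum of these errors. The excess conditional cost is at most $2\bar q\sum_{k\le K}|\hat{\mathcal C}_k-\mathcal C_k|$, and the claim follows. ∎

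### A.2 Proof of Theorem 2

Put $\varepsilon=\mathfrak R_N+\sqrt{t/N}$. For $\vartheta=(c,c',g,h,f)$ as in the definition of $\mathcal F$, write $\vartheta(x)=(c,c',g(u),h(v),f(x))\in[-1-B,1+B]^5$.

**Lemma 1.** *Let $O_i=(X_i,D_i)$ be independent. Suppose each $\Psi_i(o,\cdot)$ is bounded by $A$ and $A$-Lipschitz on this cube. With probability at least $1-e^{-t}$,*

$$
\sup_\vartheta\Big|\frac1N\sum_i\big[\Psi_i\{O_i,\vartheta(X_i)\}-\mathbb E\Psi_i\{O_i,\vartheta(X_i)\}\big]\Big|\le CA\varepsilon .
$$

*If the $X_i$ are i.i.d. from $\bar P$, then also $\sup_{f\in\mathcal F}|\hat Qf-Qf|\le C\varepsilon$ with probability at least $1-e^{-t}$.*

*Proof.* Maurer's (2016) contraction inequality states that, for $A$-Lipschitz functions $\Psi_i$ on Euclidean space,

$$
\mathbb E\sup_\vartheta\sum_i\epsilon_i\Psi_i\{\vartheta(x_i)\}\le\sqrt2A\,\mathbb E\sup_\vartheta\sum_{i,j}\epsilon_{ij}\vartheta_j(x_i).
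$$

Symmetrize, subtract the term for one fixed $\vartheta$ at a cost $A/\sqrt N$, and apply this inequality to $\pm\Psi_i$. The expected supremum is then at most $CA\mathfrak R_N$. The bounded differences inequality gives the first claim.

For the second claim, removing the diagonal terms of $\hat Qf$ costs $C/N$. The remaining U-statistic is an average, over permutations, of means of $\lfloor N/2\rfloor$ independent terms with law $Q$ (Hoeffding, 1963). Apply the preceding expectation bound to these means, noting that $N\mathfrak R_N$ is nondecreasing in $N$. Changing one observation changes $\hat Qf$ by at most $C/N$, so bounded differences applies again. ∎

We use the lemma a bounded number of times and absorb the union bound into $C$.

*The pilot.* Conditioning on $X$ gives $\mathbb E(\ell_f-\ell_r)=\bar P\{(f-r)^2/(1+r)\}$. By (5) and Lemma 1, applied to $\ell_f$ and to $(f-r)^2$,

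$$
\bar P(\hat r-r)^2+\mathbb P_N(\hat r-r)^2\le C\varepsilon . \tag{10}
$$

*The weights.* The vector $w_i=(dQ/d\bar P)(X_i)$ is feasible in (6), and $\mathbb E\{w_if(X_i)\}=Qf$. The two parts of Lemma 1 therefore give

$$
\sup_{f\in\mathcal F}|\mathbb P_N(\hat wf)-\hat Qf|\le C\Lambda\varepsilon . \tag{11}
$$

*The payoff.* Let $e=D-r(X)/\{1+r(X)\}$. For any function $f$,

$$
(1+f)\{D-(1-D)f\}=(1+f)^2e+(r-f)-\frac{(r-f)^2}{1+r}.
$$

Consequently,

$$
\hat T(g,h)=\hat Q(\psi r)+I_1+I_2-I_3, \tag{12}
$$

where

$$
I_1=\mathbb P_N\{\hat w\psi(1+\hat r)^2e\},\qquad I_2=\mathbb P_N\{\hat w\psi(r-\hat r)\}-\hat Q\{\psi(r-\hat r)\},\qquad I_3=\mathbb P_N\frac{\hat w\psi(r-\hat r)^2}{1+r}.
$$

The weights depend only on the covariates. Given the covariates, the $e_i$ are independent and centered. Apply Lemma 1 conditionally to $\hat w_i(c+g)(c'+h)(1+f)^2e_i$. Its supremum covers $f=\hat r$, so $|I_1|\le C\Lambda\varepsilon$ uniformly in $(g,h)$. The same bound holds for $I_2$ by (11), and for $I_3$ by (10).

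Finally, Lemma 1 gives

$$
|\hat Q(\psi r)-T(g,h)|\le\sup_{\mathcal F}|\hat Qf-Qf|+C|(\hat\mu-\mu)g|+C|(\hat\nu-\nu)h|\le C\varepsilon .
$$

This proves the second inequality in (9). The first holds because $\inf\sup T=\pi_k+\Delta$ and $\inf\sup$ is 1-Lipschitz in the uniform norm. Theorem 1(i) gives the last assertion. ∎

### A.3 Proof of Theorem 3

Let $\kappa_x\in\mathbb H$ represent evaluation at $x$, and let $\Sigma=\mathbb E\{(1-D)\kappa_X\otimes\kappa_X\}$. The null space of $\Sigma$ consists of the functions that vanish $\bar P$-almost everywhere, and hence $Q$-almost everywhere. We may therefore take $r$ orthogonal to this null space.

**Step 1: the ridge pilot.** We use the standard operator argument of Caponnetto and De Vito (2007). Put $\lambda=N^{-1/2}$ and $A=\Sigma+\lambda I$. Let $\hat\Sigma$ be the first-half empirical version of $\Sigma$, and let $z=\mathbb P_{N'}[\{D-(1-D)r\}\kappa_X]$, which has mean zero. Then

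$$
\tilde r-r=(\hat\Sigma+\lambda I)^{-1}(z-\lambda r).
$$

The positive eigenvalues $\lambda_j$ of $\Sigma$ are summable. By dominated convergence,

$$
\tau_N:=\lambda\operatorname{tr}(A^{-1}\Sigma)=\sum_j\frac{\lambda\lambda_j}{\lambda_j+\lambda}\to0 .
$$

Since $\|A^{-1/2}\kappa_x\|^2\le C/\lambda$ and $N\lambda^2=1$, second-moment bounds give

$$
\mathbb E\|A^{-1/2}(\hat\Sigma-\Sigma)A^{-1/2}\|_{\rm HS}^2\le C\tau_N,\qquad \mathbb E\|A^{-1/2}z\|^2\le C\lambda\tau_N .
$$

If $r_j$ are the coordinates of $r$ in the eigenbasis, then $\|\lambda A^{-1/2}r\|^2=\lambda\sum_j\lambda r_j^2/(\lambda_j+\lambda)=o(\lambda)$. Hence $\|A^{1/2}(\tilde r-r)\|^2=o_p(\lambda)$, which implies

$$
\|\tilde r-r\|_{\mathbb H}=o_p(1),\qquad \bar P(\tilde r-r)^2=o_p(N^{-1/2}). \tag{13}
$$

**Step 2: the anchors.** Define $E_1,E_2$ from $T$ as $\hat E_1,\hat E_2$ were defined from $\hat T$. By Theorem 2, $\sup|\hat E_j-E_j|=O_p(N^{-1/2})$. Since $E_1(g^o)=0$, we get $E_1(\hat g)=O_p(N^{-1/2})$.

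The function $E_2$ is convex and continuous. Thus $\{h\in\mathcal H:E_2(h)=0\}$ is closed and convex, and it contains $h^o$. Let $h^\dagger$ be its unique element of least norm. The definition of $\hat h$ gives

$$
E_2(\hat h)+N^{-1/4}\|\hat h\|^2\le N^{-1/4}\|h^\dagger\|^2+O_p(N^{-1/2}).
$$

Therefore $E_2(\hat h)=o_p(1)$ and $\|\hat h\|\le\|h^\dagger\|+o_p(1)$.

For a deterministic sequence in $\mathcal H$ with these two properties, weak lower semicontinuity shows that every weak limit point is $h^\dagger$. The norm bound then gives strong convergence. Passing to almost surely convergent subsequences, we conclude that $\|\hat h-h^\dagger\|=o_p(1)$.

Because $E_2(h^\dagger)=0$, we have $T(\hat g,h^\dagger)=T(g^o,h^\dagger)=\pi_k$. The linear part of $h\mapsto T(\hat g,h)$ has norm $E_1(\hat g)/R$. Hence

$$
|Q(\hat g^\mu\hat h^\nu\rho)|=|T(\hat g,\hat h)-T(\hat g,h^\dagger)|\le E_1(\hat g)\|\hat h-h^\dagger\|/R=o_p(N^{-1/2}). \tag{14}
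$$

Next, let $\rho_1=\int\rho(\cdot,v)\hat h^\nu(v)\,d\nu(v)$. Since $\rho\in\mathbb H$, the function $\rho_1$ has bounded norm in $\mathbb H_1$. Moreover, $T(g,\hat h)-T(0,\hat h)=\operatorname{Cov}_\mu(g,\rho_1)$.

Taking $g$ proportional to $\rho_1$ gives $\operatorname{Var}_\mu\rho_1\le CE_2(\hat h)$. Also $|\mu\rho_1|=|T(0,\hat h)-T(g^o,\hat h)|\le E_2(\hat h)$. The same reasoning applies to $\rho_2=\int\hat g^\mu(u)\rho(u,\cdot)\,d\mu(u)$, so

$$
\mu\rho_1^2+\nu\rho_2^2=o_p(1). \tag{15}
$$

**Step 3: the remainders.** Condition on the first half, and let empirical quantities now refer to the second half. Identity (12) holds for $\tilde\pi_k$ with $\tilde r$ in place of $\hat r$. Since $\mathcal R$ is a ball, (11) and (13) give

$$
|I_2|\le O_p(N^{-1/2})\,\|\tilde r-r\|_{\mathbb H}/R=o_p(N^{-1/2}).
$$

Markov's inequality and (13) give $I_3=o_p(N^{-1/2})$.

Since $\hat Q\psi=1$, we have $\hat Q(\psi r)=\pi_k+\hat Q(\psi\rho)$. Write $\psi=(\hat g^\mu-\delta_1)(\hat h^\nu-\delta_2)$, where $\delta_1=(\hat\mu-\mu)\hat g$ and $\delta_2=(\hat\nu-\nu)\hat h$ are $O_p(N^{-1/2})$. The Hoeffding decomposition for bounded V-statistics yields

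$$
\hat Q(\psi\rho)=Q(\hat g^\mu\hat h^\nu\rho)+(\hat\mu-\mu)(\hat g^\mu\rho_1)+(\hat\nu-\nu)(\hat h^\nu\rho_2)-\delta_1\mu\rho_1-\delta_2\nu\rho_2+O_p(N^{-1}).
$$

By (14) and (15), this is $o_p(N^{-1/2})$. Thus $\tilde\pi_k-\pi_k=I_1+o_p(N^{-1/2})$.

**Step 4: the limit.** Condition also on the second-half covariates. Then $I_1$ is a mean of independent centered terms, which are uniformly bounded with probability tending to one. Its variance is

$$
\sigma_k^2=\frac1{N'}\mathbb P_{N'}\Big\{\hat w^2\psi^2(1+\tilde r)^4\frac r{(1+r)^2}\Big\}.
$$

A nonzero constant belongs to $\mathcal R$, so (11) gives $\mathbb P_{N'}(\hat w\psi)=1+o_p(1)$. Hence $\mathbb P_{N'}(\hat w\psi)^2\ge1-o_p(1)$.

By (13), $\tilde r\to r$ uniformly in probability, and $r$ is bounded away from zero. Therefore $N\sigma_k^2$ is bounded away from zero and infinity with probability tending to one, and $\hat\sigma_k/\sigma_k\to1$ in probability. The conditional Lyapunov theorem proves the claim for $k<K$.

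Different classes use independent data. The same conditional argument thus applies to the sum of their terms $I_1$, which gives the claim for $\tilde\pi_K$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** The uniform metric entropy of $\mathcal C^s(R)$ at scale $\epsilon$ is $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The same is true of the class of products $ab$. Taking a closed convex hull does not change Rademacher complexity.

The truncated Dudley integral now gives $\mathfrak R_N\le CN^{-\min(1/2,s/d)}$, with a factor $\log N$ when $s=d/2$. Integrating the tail bound (9) proves the upper bound.

**A base model.** For types $\sigma,\tau\in\{1,2\}$, put

$$
a_\sigma=\sigma,\qquad b_\tau=\tau b_1,\qquad r_{\sigma\tau}=\tfrac12+a_\sigma b_\tau,\qquad f^\circ_{\sigma\tau}=\frac2{1+r_{\sigma\tau}} .
$$

The average of the four values $f^\circ_{\sigma\tau}$ decreases from $4/3$ to $0$ as $b_1$ increases from $0$. Choose $b_1>0$ so that this average is $1$. Since $f^\circ_{\sigma\tau}(1+r_{\sigma\tau})=2$, the values $f^\circ_{\sigma\tau}r_{\sigma\tau}$ also average to $1$.

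We will perturb the baseline and the tilts jointly, in the spirit of Robins et al. (2009). The perturbations must be invisible on every small tree, and the next lemma provides them.

**Tree densities.** A *state* is a pair consisting of a type and a label in $[\ell]=\{1,\dots,\ell\}$. A *pattern* $G$ is a bipartite multigraph with no isolated vertices. It has designated left and right sides, a type on each vertex, and a color $c(e)\in\{0,1\}$ on each edge.

For real arrays $W=(W_0,W_1)$ indexed by pairs of states, define

$$
t_G(W)=\mathbb E\prod_{e=(i,j)}W_{c(e)}(y_i,y'_j).
$$

Here the state of each vertex consists of its type and an independent uniform label. This quantity is multiplicative over connected components. Given $L$, let $\mathbf t(W)\in\mathbb R^p$ list $t_G(W)$ over all non-isomorphic tree patterns with between $1$ and $L$ edges.

Let $\omega=(f,\xi,\zeta)$, where $f$ is a real array on pairs of states and $\xi,\zeta$ are real functions of one state. For states $y,y'$ of types $\sigma,\tau$, put

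$$
\chi(y,y')=\theta+b_\tau\xi(y)+a_\sigma\zeta(y')+\delta\xi(y)\zeta(y'),\qquad \Phi_\ell(\omega,\theta,\delta)=\mathbf t(f,f\chi).
$$

The map $\Phi_\ell$ is polynomial, and $\chi$ is chosen so that

$$
\tfrac12+\delta\theta+(a_\sigma+\delta\xi)(b_\tau+\delta\zeta)=r_{\sigma\tau}+\delta\chi . \tag{16}
$$

**Lemma 2.** *For every $L$ there is an $\ell$ such that $\partial_\omega\Phi_\ell(\omega,0,0)$ has rank $p$ for a dense set of $\omega$.*

*Proof.* (a) *No nonzero polynomial vanishes at $\mathbf t(W)$ for all $\ell$ and $W$.* This is a colored version of a classical fact (Erdős et al., 1979), and we give the argument. A nonzero polynomial in $\mathbf t$ is a nontrivial linear combination of the $t_G$ over non-isomorphic forests. Among those with nonzero coefficient, choose $G$ with the most vertices. Take $\ell$ large and give its vertices distinct labels. The resulting monomial in the entries of $W$ occurs in $t_G$.

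Suppose it also occurs in $t_{G'}$ for a forest $G'$ in the combination. Then a labeling maps the vertices of $G'$ onto those of $G$, and maps the edges bijectively, preserving sides, types and colors. Since $G'$ has no more vertices than $G$, this map is an isomorphism. Hence the monomial cannot cancel.

(b) *Every $\mathbf t(W)$ is a limit of points $\Phi_{\ell'}(\omega,0,0)$.* By continuity, we may assume that $W_0$ has no zero entry and that

$$
W_1(y,y')/W_0(y,y')=a_\sigma b_\tau\, j(y,y')/j_0
$$

for integers $j(y,y')$ and $j_0\ge1$. Enlarge the label set to $[\ell]\times[H]$, and set

$$
\xi(y,i)=\frac{a_\sigma i}{j_0},\qquad \zeta(y',i')=-\frac{b_\tau i'}{j_0},\qquad f=HW_0(y,y')\,1\{i-i'=j(y,y')\}.
$$

At $\theta=\delta=0$, this gives $f\chi=HW_1(y,y')1\{i-i'=j(y,y')\}$.

Fix the original labels on a tree with $e$ edges. The new label at one vertex determines all the others through these constraints, so there are $H-O(1)$ solutions in $[H]^{e+1}$. The contribution of the original labeling is thus multiplied by $H^e\{H-O(1)\}/H^{e+1}$. This tends to $1$ as $H\to\infty$.

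(c) Let $\mathcal I_\ell$ be the ideal of polynomials vanishing on the image of $\Phi_\ell(\cdot,0,0)$. It is prime, being the kernel of a homomorphism into a polynomial ring. Duplicating labels shows that $\mathcal I_{\ell\ell'}\subset\mathcal I_\ell\cap\mathcal I_{\ell'}$.

Chains of prime ideals in $p$ variables have length at most $p$, so some $\mathcal I_\ell$ is minimal in this family. Then $\mathcal I_\ell=\mathcal I_{\ell\ell'}\subset\mathcal I_{\ell'}$ for every $\ell'$. By (a) and (b), $\mathcal I_\ell=\{0\}$.

The coordinates of $\Phi_\ell(\cdot,0,0)$ are therefore algebraically independent. By the Jacobian criterion, some $p\times p$ minor of its Jacobian is a nonzero polynomial. That minor is nonzero on a dense set. ∎

**Two families of models.** Suppose $s<d/2$. Choose $\gamma>0$ with $(1+\gamma)s/d<\min(1/2,s/d+\eta)$, and an integer $L>1/\gamma$. Put

$$
M=\lceil N^{1+\gamma}\rceil,\qquad \delta=M^{-s/d},
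$$

so that $N^{-1/2}=o(\delta)$.

Fix a small $\epsilon_0>0$. By Lemma 2, there is a full-rank point $\omega^*$ within $\epsilon_0$ of $(f^\circ,0,0)$ in every coordinate. The implicit function theorem gives, for $(\theta,\delta)$ near zero, a point $\omega(\theta,\delta)$ within $2\epsilon_0$ of $(f^\circ,0,0)$ such that

$$
\Phi_\ell\{\omega(\theta,\delta),\theta,\delta\}=\Phi_\ell(\omega^*,0,0). \tag{17}
$$

Our two hypotheses are $\theta=0$ and $\theta=\theta_1$, where $\theta_1>0$ is small and does not depend on $N$.

In each view, choose $M$ points of type 1 with first coordinate at most $1/3$, and $M$ points of type 2 with first coordinate at least $2/3$. Keep all points $cM^{-1/d}$ apart. Let $\mathbf z$ assign a label to each of these $4M$ points.

There are functions $a,b$ that equal $a_\sigma+\delta\xi$ and $b_\tau+\delta\zeta$ at the chosen points. To construct them, add disjoint smooth bumps of width $cM^{-1/d}$ and height at most $\delta$ to fixed smooth positive functions. Their Hölder norms are bounded in terms of $(s,d)$, and they are bounded away from zero.

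Put $\bar r=\frac12+\delta\theta+ab$. Let $Z_0$ and $Z_1$ be the averages of $f$ and $f\bar r$ over the $4M^2$ pairs of points. Give each pair the masses

$$
F_0=\frac f{4M^2Z_0},\qquad P_{\rm te}=\frac{f\bar r}{4M^2Z_1}.
$$

Then $r=\bar rZ_0/Z_1$ and $\pi_0=(\frac12+\delta\theta)Z_0/Z_1$.

Both $Z_0$ and $Z_1$ equal $1+O(\epsilon_0+\delta)$, and $\bar P$ is uniform on the pairs up to a factor of this form. Hence $Q\le\Lambda\bar P$ for small $\epsilon_0$ and large $N$. The variances of $a$ and $b$ are bounded below. An anchor is

$$
g^o=1-\frac{\mu a\,(a-\mu a)}{\operatorname{Var}_\mu a},
$$

and $h^o$ is defined likewise. All these models therefore lie in $\mathcal P_1$ when $R\ge R_0(s,d)$.

**The families are indistinguishable.** Under each hypothesis, give $\mathbf z$ prior probability proportional to $(Z_0Z_1)^N$. Regard training observations as edges of color 0 and test observations as edges of color 1. The prior cancels the normalizing constants in the likelihood. Hence the marginal probability of a data sequence with pattern $G$ is $C_\theta\,t_G(f,f\bar r)$, where $C_\theta$ does not depend on the data.

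Let $\mathcal S$ be the event that $G$ is a forest whose components have at most $L$ edges. Repeated edges count as cycles. By (16), $f\bar r=r_{\sigma\tau}f+\delta f\chi$. Expanding the product over each tree and using (17), we see that $t_G(f,f\bar r)$ is the same under both hypotheses on $\mathcal S$. The two marginal laws thus agree conditionally on $\mathcal S$.

Given $\mathbf z$, the observations are independent, and each hits a given pair with probability at most $C/M^2$. The expected number of cycles of length $2j$ is at most $(CN/M)^{2j}$. The expected number of subtrees with $L+1$ edges is at most

$$
C_LM^{L+2}(N/M^2)^{L+1}\le C_LN^{1-\gamma L}.
$$

Summing these bounds gives $\Pr(\mathcal S^c)\to0$ under both hypotheses. The total variation distance between the marginal laws therefore tends to zero.

**Accurate estimation would distinguish them.** By (16),

$$
Z_1/Z_0=F_0(r_{\sigma\tau})+\delta F_0(\chi).
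$$

Types are observed. So the training mean $\hat S$ of $r_{\sigma\tau}$ estimates the first term with error $O_p(N^{-1/2})=o_p(\delta)$.

The quantity $F_0(\chi)$ is a uniformly Lipschitz function of the label frequencies within each type and view. At uniform frequencies it equals a number $\bar\chi$ determined by the single-edge coordinates of (17). Thus $\bar\chi$ is common to both hypotheses.

The prior has density at most $C^N$ with respect to uniform labels. Under uniform labels, any fixed deviation of the frequencies has probability $O(e^{-cM})$. Since $N=o(M)$, we obtain $F_0(\chi)=\bar\chi+o_p(1)$. Consequently, under each hypothesis,

$$
\pi_0(\hat S+\delta\bar\chi)=\tfrac12+\delta\theta+o_p(\delta).
$$

Suppose an estimator $\hat\pi$ had maximal risk at most $c\delta$ over $\mathcal P_1$ for infinitely many $N$. Consider the test that rejects when

$$
\hat\pi(\hat S+\delta\bar\chi)>\tfrac12+\delta\theta_1/2 .
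$$

The factor $\hat S+\delta\bar\chi$ is bounded. By Markov's inequality, the two error probabilities would sum to at most $Cc/\theta_1+o(1)$. For small $c$, this contradicts the total variation bound. The minimax risk is therefore at least $c\delta\ge c'N^{-s/d-\eta}$.

**The parametric bound.** For any $s$, take the base model with one point of each type in each view. Compare it with the model in which $P_{\rm te}$ is replaced by $(1-\epsilon)P_{\rm te}+\epsilon F_0$, where $\epsilon=cN^{-1/2}$. Both lie in $\mathcal P_1$ for large $N$. Their proportions differ by $\epsilon/2$, and the chi-square divergence per test observation is $O(\epsilon^2)$. Le Cam's two-point inequality gives the lower bound $c'N^{-1/2}$. When $s\ge d/2$, this is the larger of the two stated terms. ∎
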